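# THE LIMIT OF THE NESTEROV–TODD FEASIBILITY FLOW IN SEMIDEFINITE OPTIMIZATION CAN BE UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Bull. Iranian Math. Soc. 37 (2011) 269–286], Mansouri and Zangiabadi based an infeasible interior-point method on a feasibility step with $\Delta X+P\Delta SP=0$. We ask which solution this direction selects when it is followed continuously and without centering. For a feasible primal-dual pair with rational data and a rational start, each entry of the primal limit, if it exists, is the limit of a computable sequence of rationals. We show that nothing more holds in general. For each prescribed width of the neighborhood of the central path, we construct one rational problem, without a primal interior point, on which suitable rational starts in that neighborhood produce every such number in an interval, including uncomputable ones. Deciding convergence on this problem is $\Pi^0_3$-complete. Both results also hold for the Nesterov–Todd affine-scaling trajectories of a strictly feasible, strictly complementary problem. Full feasibility steps with $\theta_k=c/k$, for small $c$ and from suitable computable starts, reach the same limits.

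## 1. Introduction

Background on interior-point methods can be found in the books [4, 15]. Infeasible methods with full Newton steps began with the work of Roos [14] on linear optimization (LO), which Mansouri and Roos [8] carried over to semidefinite optimization (SDO). Mansouri and Zangiabadi [9] then replaced the right-hand side of the last equation of the feasibility step by zero. Their direction is the subject of this paper. We use its definition, but none of the estimates in [9].

The primal and dual problems are

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq 0\Big\},$$

where $C,A_i\in\mathcal S^n$ and the $A_i$ are linearly independent. Both problems are assumed feasible throughout. A *start* is a triple $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$.

For $X,S\succ0$, the Nesterov–Todd (NT) scaling matrix $P$ is the unique positive definite solution of $PSP=X$. With $D=P^{1/2}$, proximity to the central path is measured by

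$$\delta(X,S;\mu)=\tfrac12\|V-V^{-1}\|,\qquad V=\mu^{-1/2}DSD .$$

This quantity depends only on the eigenvalues of $XS/\mu$. The feasibility step of [9] multiplies both residuals by $1-\theta$. It is the solution of

$$\begin{aligned}A_i\bullet\Delta X&=\theta\,(b_i-A_i\bullet X),\qquad i=1,\dots,m,\\ \textstyle\sum_i\Delta y_iA_i+\Delta S&=\theta\,\big(C-\textstyle\sum_iy_iA_i-S\big),\\ \Delta X+P\Delta SP&=0.\end{aligned}\tag{1.1}$$

In [9] it alternates with centering steps. To isolate its own effect, we consider the differential equation

$$\begin{aligned}A_i\bullet\dot X&=b_i-A_i\bullet X,\qquad i=1,\dots,m,\\ \textstyle\sum_i\dot y_iA_i+\dot S&=C-\textstyle\sum_iy_iA_i-S,\\ \dot X+P\dot SP&=-\sigma X,\end{aligned}\tag{1.2}$$

with $\sigma\in\{0,1\}$. For $\sigma=0$ we call (1.2) the *feasibility flow*; the step (1.1) is its Euler step. For $\sigma=1$ the barrier parameter decreases together with the residuals, and the solutions are the NT affine-scaling trajectories, also called off-central NT paths.

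Paths defined by algebraic equations have well-behaved limits. The central path converges [7]. The weighted paths defined by $XS+SX=2\mu W$ converge under strict complementarity [12], and for strictly feasible problems they are semialgebraic and converge without it [11]. Paths defined by direction fields were studied by Sim and Zhao [17] and, for the NT direction, by Sim [16]. These works show that accumulation points are solutions and give criteria for analyticity at a solution. In LO, long affine-scaling steps can behave chaotically [2], although the continuous trajectories are semialgebraic.

Our aim is to determine which points the flow (1.2) can select. It keeps the eigenvalues of $e^{\sigma t}XS$ fixed. In LO, or from an exactly centered start, this determines the trajectory, and for rational input its limit is algebraic. In SDO the eigenvectors remain free, and we show that they can carry out arbitrary computations.

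For each $\sigma$ and each $\tau>0$ we construct a single rational problem, together with rational starts whose trajectories satisfy $\delta\le\tau$. Their limits are as complicated as the limits of a computable curve can be, and deciding their convergence is as hard as it can be (Theorem 3.3 and Lemma 2.2). Theorem 3.4 transfers this to full steps (1.1) with decreasing $\theta$ and computable starts. We know of no earlier undecidability result for interior-point trajectories.

The main step is an exact embedding of norm-preserving quadratic differential equations into (1.2), valid for all time and defined over $\mathbb Q$. The overall plan is modeled on work on the Euler equations by Tao [18], Torres de Lizaur [19], and Cardona, Miranda and Peralta-Salas [3]. An approximate embedding into learning dynamics is given in [1].

Section 2 contains the general properties of the flow and the embedding. Section 3 supplies the equation to be embedded and proves the main results. Section 4 discusses their scope.

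**Notations.** We write $A\bullet B=\operatorname{Tr}(AB)$ for symmetric matrices, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\otimes$ for the Kronecker product. The unit vectors are $e_i$, and $(u;v)$ denotes concatenation.

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *limit computable* if it is the limit of a computable sequence of rationals. For example, the sum of $4^{-j}$ over the indices $j$ of halting Turing machines is limit computable but not computable.

A set of finite objects is $\Pi^0_3$ if membership of $x$ can be written as $\forall i\,\exists k\,\forall l\ \mathcal R(x,i,k,l)$ with $\mathcal R$ decidable. It is $\Pi^0_3$*-complete* if, moreover, every $\Pi_3^0$ set reduces to it by a computable map. Such a set is undecidable even with an oracle for the halting problem.

## 2. Analysis of the Feasibility Flow

### 2.1. Existence, and what can be computed

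The linear system (1.2) determines $(\dot X,\dot y,\dot S)$ uniquely, as an analytic function of $(X,y,S)$ on the set $X,S\succ0$. Hence each start has a unique trajectory. Its residuals are the initial residuals multiplied by $\nu=e^{-t}$.

**Lemma 2.1.** *Every trajectory exists for all $t\ge0$, and the eigenvalues of $e^{\sigma t}XS$ are constant.*

*Proof.* Put $W=DSD=D^{-1}XD^{-1}$. For $k\ge1$,

$$\frac d{dt}\operatorname{Tr}(XS)^k=k\operatorname{Tr}\big(W^{2k-1}D^{-1}(\dot X+P\dot SP)D^{-1}\big)=-\sigma k\operatorname{Tr}(XS)^k .$$

This proves the claim on the eigenvalues.

Let $\bar X$ and $(\bar y,\bar S)$ be feasible. Put $X_\nu=\nu X^0+(1-\nu)\bar X$ and $S_\nu=\nu S^0+(1-\nu)\bar S$. Then $(X-X_\nu)\bullet(S-S_\nu)=0$, so

$$X\bullet S_\nu+X_\nu\bullet S=X\bullet S+X_\nu\bullet S_\nu .\tag{2.1}$$

The right-hand side is bounded, while $X_\nu\succeq\nu X^0$ and $S_\nu\succeq\nu S^0$. Thus $X$, $S$ and $y$ are bounded on finite time intervals. On such intervals $\det X\det S$ is bounded away from zero, so the trajectory stays in a compact subset of its domain. ∎

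We use the following result of Graça, Zhong and Buescu [6]. If a $C^1$ vector field and its derivative are computable on a computably enumerable open set, then its maximal solutions are computable, uniformly in the initial point. This applies to (1.2) with rational data, because that field is formed by arithmetic operations, inversion and square roots of positive definite matrices.

**Lemma 2.2.** *Let the data and the start be rational.*

*(a) If $X(t)$ converges, the entries of its limit are limit computable. The set of rational starts for which $X(t)$ converges is $\Pi^0_3$.*

*(b) If $\sigma=0$ and both $(P)$ and $(D)$ are strictly feasible, then $X(t)$ converges to a computable matrix.*

*(c) If $X^0S^0$ is a multiple of $I$, or if $A_i,C,X^0,S^0$ are all diagonal, then convergence of $X(t)$ is decidable, and the limit, when it exists, is algebraic.*

*Proof.* (a) The limit is also the limit of rational $1/k$-approximations to $X(k)$. Convergence means that for every $i\ge1$ there is $k$ such that $\|X(t)-X(t')\|\le1/i$ for all rational $t,t'\ge k$. A non-strict inequality between computable reals is a universal statement, so this condition is $\Pi^0_3$.

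(b) Take $\bar X,\bar S\succ0$ in (2.1). The whole trajectory then stays in a compact subset of its domain. For $\sigma=0$ the velocity is linear in the residuals, so it is $O(e^{-t})$. Hence $X(t)$ converges with error $O(e^{-t})$.

(c) In both cases $XS=\nu^\sigma X^0S^0$. In the first case this follows from Lemma 2.1. In the second, the trajectory is diagonal and satisfies $\dot XS+X\dot S=-\sigma XS$. Together with the values of the residuals, the equation $XS=\nu^\sigma X^0S^0$ characterizes a center in SDO, or a weighted center in LO, uniquely [4, 15]. So $X$ is a semialgebraic function of $\nu$ defined over $\mathbb Q$. Quantifier elimination gives both claims. ∎

### 2.2. Two kinds of blocks

We first solve the equation $\dot X+P\dot SP=0$ alone. The data are chosen afterwards.

A *sign matrix* is a diagonal matrix $J$ with diagonal entries $\pm1$. It splits each symmetric matrix orthogonally as $Y=Y_++Y_0+Y_-$. Here $Y_\pm$ retains the entries $Y_{kl}$ with $J_{kk}=J_{ll}=\pm1$, and $Y_0$ retains the others.

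Put $E=\exp(t(J-I)/4)$. Given smooth curves $\hat X,\hat S\succ0$, define

$$\begin{aligned}X&=E\hat XE=\hat X_++e^{-t/2}\hat X_0+e^{-t}\hat X_-,\\ S&=E^{-1}\hat SE^{-1}=\hat S_++e^{t/2}\hat S_0+e^{t}\hat S_- .\end{aligned}\tag{2.2}$$

We call $(J,\hat X,\hat S)$ a *block* if $\dot X+P\dot SP=0$. A direct sum of blocks is a block.

If $\hat P$ is the NT scaling matrix of $(\hat X,\hat S)$, then $P=E\hat PE$. Differentiating (2.2) and using $\hat P\hat S\hat P=\hat X$, we see that the block condition is equivalent to

$$\dot{\hat X}+\hat P\dot{\hat S}\hat P=\tfrac14\big(\hat P(J\hat S+\hat SJ)\hat P-(J\hat X+\hat XJ)\big).\tag{2.3}$$

**Lemma 2.3.** *If $\hat X\hat S=\lambda I$ with $\lambda$ constant, then $(J,\hat X,\hat S)$ is a block for every sign matrix $J$.*

*Proof.* We have $S=\lambda X^{-1}$ and $P=\lambda^{-1/2}X$. Hence $P\dot SP=-\dot X$. ∎

The second kind of block is not centered, and it imposes a law of motion. For $M\ge1$ put $r=2^M$ and take the Jordan–Wigner matrices

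$$\Gamma_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes M},\qquad \Gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes (l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(M-l)},\quad 1\le l\le M.$$

They are symmetric, square to $I$ and anticommute pairwise. For $q\in\mathbb R^M$ let $\Gamma(q)=\sum_{l\ge1}q_l\Gamma_l$, where shorter vectors are padded with zeros. Then

$$\Gamma(q)\Gamma(q')+\Gamma(q')\Gamma(q)=2(q^Tq')I,\qquad \Gamma(q)\bullet\Gamma(q')=r\,q^Tq'.\tag{2.4}$$

With respect to the sign matrix $\Gamma_0$, we have $\Gamma(q)=\Gamma(q)_0$ and $\operatorname{Tr}I_\pm=r/2$.

**Lemma 2.4.** *Let $u(t),p(t)\in\mathbb R^M$ and $\alpha(t)>0$ be smooth. Suppose that $\|u\|$ is constant, that $\alpha^2-\|p\|^2=c^2$ for a constant $c>0$, and that $\dot u=p/(2\alpha)$. For a real constant $\epsilon$, put*

$$U=\epsilon(\Gamma_0+\Gamma(u)),\qquad \hat X=\alpha I+\Gamma(p)+U,\qquad \hat S=\alpha I-\Gamma(p)+U .$$

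*If $\hat X,\hat S\succ0$, then $(\Gamma_0,\hat X,\hat S)$ is a block.*

*Proof.* Let $\hat P=(\alpha I+\Gamma(p))/c\succ0$, so that $\hat P^{-1}=(\alpha I-\Gamma(p))/c$. Since $\|u\|$ is constant, $u^Tp=0$. Thus both $\Gamma_0$ and $U$ anticommute with $\Gamma(p)$, which gives

$$\hat P\Gamma_0\hat P=\Gamma_0,\qquad \hat PU\hat P=U .$$

As $\hat X=c\hat P+U$ and $\hat S=c\hat P^{-1}+U$, it follows that $\hat P\hat S\hat P=\hat X$. So $\hat P$ is the NT scaling matrix.

The derivatives of $\hat P$ cancel on the left-hand side of (2.3). The matrix $\dot U=\epsilon\Gamma(p)/(2\alpha)$ commutes with $\hat P$, so that side equals

$$\dot U+\hat P\dot U\hat P=\dot U\hat P(\hat P^{-1}+\hat P)=\frac\epsilon c\,\Gamma(p)\hat P .$$

For the right-hand side, note that $\Gamma_0\hat X+\hat X\Gamma_0=\Gamma_0\hat S+\hat S\Gamma_0=2\alpha\Gamma_0+2\epsilon I$. Hence that side equals

$$\frac\epsilon2(\hat P^2-I)=\frac\epsilon2(\hat P-\hat P^{-1})\hat P=\frac\epsilon c\,\Gamma(p)\hat P .\qquad∎$$

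### 2.3. Assembling the blocks: the choice of the data

Fix $N\ge2$, a matrix $B\in\mathbb Q^{N\times N^2}$ and a number $\varrho\ge1$. A curve $u:[0,\infty)\to\mathbb R^N$ is *admissible* if

$$\dot u=B(u\otimes u),\qquad u_1\equiv1,\qquad \|u\|^2\equiv\varrho .\tag{2.5}$$

Lemma 2.4 can make a block follow such a curve. To satisfy linear constraints as well, the primal and dual matrices must move in orthogonal subspaces. We arrange this by adding centered blocks that cancel the unwanted inner products.

Put $M=4(N+N^2)+1$ and $r=2^M$. Let $a\in(0,1)$ be rational with $a\|B\|\le1$, and define

$$\bar a=a^2\sqrt{2/r}\in\mathbb Q,\qquad p(u)=a^4B(u\otimes u).$$

Let $\Omega$ be the affine space of triples $\omega=(u,\alpha,\beta)\in\mathbb R^N\times\mathbb R\times\mathbb R$ with $u_1=1$. Primes denote values at a second point $\omega'\in\Omega$, and we write $s=u^Tu'$.

We need a polynomial map $g(u)\in\mathbb R^M$ with rational coefficients such that, on $\Omega\times\Omega$,

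$$g^Tg'=a^2\Big[\big(r^2-\tfrac r2-N-a^2\big)s-N\Big]+a^6s^2-p^Tp' .\tag{2.6}$$

To find it, write the constant $N$ in the bracket as $Nu_1u_1'$, and note that the coefficient of $s$ there is at least $N$. The last two terms equal $a^6(u\otimes u)^T(I-a^2B^TB)(u'\otimes u')$. So the right-hand side of (2.6) is a positive semidefinite rational bilinear form in $(u;u\otimes u)$ and $(u';u'\otimes u')$. Diagonalize it over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. This gives $g$.

Define $J$, $\hat X(\omega)$ and $\hat S(\omega)$ as direct sums of the summands in the following table. In type 1, $\hat S$ is obtained from $\hat X$ by replacing $\Gamma(p)$ with $-\Gamma(p)$. In the other types, every $\Gamma(\cdot)$ is replaced with $-\Gamma(\cdot)$.

| Type | Summand of $\hat X$ | Sign matrix | Number of summands |
|---|---|---|---|
| 1 | $\alpha I+\Gamma(p)\pm ra(\Gamma_0+\Gamma(u))$ | $\Gamma_0$ | one for each sign |
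| 2 | $(1\pm a^2u_i)I+\Gamma\big(a(u\pm e_i);\,a^2u_i\big)$ | $\Gamma_0$ | one for each sign and each $i\le N$ |
| 3 | $(I+a\Gamma(u))\otimes(I+\bar a\Gamma(u))$ | $\Gamma_0\otimes I$ | one |
| 4 | $\beta I+\Gamma(g)$ | $\Gamma_0$ | two copies |
| 5 | $2I+\Gamma(\alpha;\beta;1)$ | $I$ or $-I$ | one for each sign matrix |

We place first the summand of type 2 with $i=2$ and the plus sign. Then $J_{11}=1$ and $\hat X_{11}=1+a^2u_2$. The total order $n=(2N+6)r+r^2$ does not depend on $a$. The maps $\hat X$ and $\hat S$ are polynomial in $\omega$, with rational coefficients.

**Lemma 2.5.** *On $\Omega\times\Omega$, the functions $\hat X_+\bullet\hat S'_+$ and $\hat X_-\bullet\hat S'_-$ are constant, and $\hat X_0\bullet\hat S_0'=0$.*

*Proof.* By (2.4) and $r\bar a^2=2a^4$, the total contributions of the five types are as follows.

| Type | $\hat X_\pm\bullet\hat S'_\pm\,/\,r$ | $\hat X_0\bullet\hat S'_0\,/\,(2r)$ |
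|---|---|---|
| 1 | $\alpha\alpha'+r^2a^2$ | $r^2a^2s-p^Tp'$ |
| 2 | $N+a^4s$ | $-Na^2(s+1)-a^4s$ |
| 3 | $r/2-a^4s$ | $a^6s^2-ra^2s/2$ |
| 4 | $\beta\beta'$ | $-g^Tg'$ |
| 5 | $3-\alpha\alpha'-\beta\beta'$ | $0$ |

The middle column sums to $r^2a^2+N+r/2+3$. The last column sums to zero by (2.6). ∎

Let $L$ be the span of all matrices

$$\hat X_+-\hat X_+',\qquad \hat X_0,\qquad \hat X_--\hat X_-'\qquad(\omega,\omega'\in\Omega).$$

Rational points are dense in $\Omega$, so $L$ has a rational basis. By Lemma 2.5, the matrices $\hat S_+$, $\hat S_0$ and $\hat S_-$ always lie in $L^\perp$.

Fix a rational point $\bar\omega\in\Omega$ and choose the data as follows.

* For $\sigma=0$, the $A_i$ form a rational basis of $L^\perp$, and $C=0$.
* For $\sigma=1$, the $A_i$ form a rational basis of $(L+\mathbb R\hat X_-(\bar\omega))^\perp$, and $C=\hat S_-(\bar\omega)$.

In both cases $b_i=A_i\bullet\hat X_+(\bar\omega)$.

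**Lemma 2.6.** *Let $\tau>0$, and let $a$ be sufficiently small in terms of $B,\varrho,\tau$. For an admissible curve $u$, put*

$$X^0=\hat X(u(0),1,1),\qquad S^0=\hat S(u(0),1,1).$$

*Then $X^0,S^0\succ0$, and a unique $y^0$ makes $(y^0,S^0)$ dual feasible. The trajectory from this start has the following properties.*

*(a) We have $\delta(X,S;e^{-\sigma t})\le\tau/2$. The curve $X(t)$ is bounded, and its accumulation points are optimal for $(P)$.*

*(b) The curve $X(t)$ converges if and only if $u$ does. In that case $\lim X_{11}=1+a^2\lim u_2$.*

*(c) If $\sigma=1$, the start is strictly feasible, the problem has a strictly complementary solution, and $S(t)$ converges whenever $X(t)$ does.*

*Proof.* Along the curve $u$, define

$$\alpha=\sqrt{1+\|p(u)\|^2-\|p(u(0))\|^2},\qquad \beta=\sqrt{2-\alpha^2}.$$

Uniformly over all admissible curves, $p$, $g$, $\alpha-1$ and $\beta-1$ are $O(a)$. For $g$ this follows from (2.6) with $\omega'=\omega$.

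Reparametrize $u$ so that $\dot u=p/(2\alpha)$. This multiplies its speed by $a^4/(2\alpha)$, which lies between two positive constants. The new time interval is therefore again $[0,\infty)$. Put $\omega(t)=(u,\alpha,\beta)$.

The summands of types 1–4 are $I+O(a)$, and those of type 5 have eigenvalues $2\pm\sqrt3$. For small $a$ we therefore have

$$\tfrac14I\preceq\hat X,\hat S\preceq4I .\tag{2.7}$$

The summands of type 1 are blocks by Lemma 2.4. For types 2, 3, 4 and 5, the product $\hat X\hat S$ is the identity multiplied by

$$1-a^2(\varrho+1),\qquad(1-a^2\varrho)(1-\bar a^2\varrho),\qquad\beta^2-\|g\|^2,\qquad1,$$

respectively. The third number is constant, because $\beta^2+\|p\|^2$ is constant by definition and $\|g\|^2+\|p\|^2$ is constant by (2.6). These summands are thus blocks by Lemma 2.3. Hence the curves $X,S$ in (2.2) satisfy $\dot X+P\dot SP=0$.

Let $\sigma=0$. Then $A_i\bullet X=b_i+e^{-t}A_i\bullet\hat X_-(\bar\omega)$, and $S\in L^\perp$ is a dual feasible slack. So (1.2) holds. Each $\hat X_+(\omega(t))$ is feasible for $(P)$, and it is optimal because $C=0$.

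Let $\sigma=1$. Then $X$ is feasible. By Lemma 2.5, the matrices $\hat S_+$, $\hat S_0$ and $\hat S_--C$ lie in the span of the $A_i$. So $e^{-t}S$ is a dual feasible slack. The pair $(X,e^{-t}S)$ has scaling matrix $e^{t/2}P$ and satisfies (1.2), so it is the trajectory. The matrices $\hat X_+(\omega(t))$ and $\hat S_-(\omega(t))$ are feasible, their product is zero and their sum is positive definite. They form a strictly complementary solution.

In both cases $\hat X\hat S=I+O(a)$ and $n$ is independent of $a$, which gives the bound on $\delta$. By (2.2) and (2.7),

$$X-\hat X_+(\omega(t))\to0,\qquad e^{-t}S-\hat S_-(\omega(t))\to0 .$$

Along the curve, $\hat X_+$ and $\hat S_-$ are continuous functions of $u$. Conversely, each $1+a^2u_i$ is an entry of $\hat X_+$. The remaining claims follow. ∎

## 3. Complexity of the Limit

We now construct one matrix $B$ whose admissible curves reproduce the limits of all computable sequences in $[-1,1]$.

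Polynomial differential equations are known to simulate Turing machines [5]. We need rational coefficients, rational initial values and control of the limit, so we give a direct argument. It combines Richardson's use of sines [13] with the Davis–Putnam–Robinson–Matiyasevich theorem [10]: every computably enumerable subset of $\mathbb Z^k$ is a coordinate projection of the set of integer zeros of an integer polynomial.

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions from $\mathbb N$ to $\mathbb Q\cap[-1,1]$.

**Lemma 3.1.** *There are an autonomous polynomial differential equation with rational coefficients, in a scalar $x$ and a vector $\eta$, and a computable sequence of integer initial points with the following properties. The $j$-th solution exists for all $t\ge0$, with $|x|\le1$ and $\|\eta\|\to\infty$. If $\varphi_j$ is total, then $x(t)$ converges if and only if $\varphi_j(k)$ does, and the limits agree.*

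*Proof.* **Step 1: slowing down the sequences.** We define a total computable function $f(j,k)\in\mathbb Q\cap[-1,1]$. Begin with $f(j,0)=0$ and a counter $i=0$. If $\varphi_j(i)$ is not computed within $k$ steps, put $f(j,k+1)=f(j,k)$. Otherwise move towards $\varphi_j(i)$ by $1/(k+1)$, or by the remaining distance if that is smaller, and increase $i$ on arrival.

Then $|f(j,k+1)-f(j,k)|\le1/(k+1)$. If $\varphi_j$ is total, $f(j,\cdot)$ visits all its values in order and is monotone between consecutive visits. The two sequences then have the same limit or both diverge.

**Step 2: the equation.** The set

$$\mathcal W=\{(j,k,i)\in\mathbb N\times\mathbb N\times\mathbb Z:\ |\sin i-f(j,k)|<1/(k+1)\}$$

is computably enumerable. It contains a triple for every $(j,k)$, since the sines of the integers are dense in $[-1,1]$. Choose an integer polynomial $Q(j,z_1,\dots,z_d)$ whose integer zeros project onto $\mathcal W$ in the coordinates $(j,z_1,z_2)$. Define

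$$\begin{aligned}z_l&=t\sin(e^{2lt}-1),\qquad l=1,\dots,d,\\ F&=Q(j,z)^2+\textstyle\sum_l\sin^2(\varpi z_l),\\ w&=\exp\Big(2(d+1)t+1-e^{t((K-z_1)^2-1)}-(e^t-1)F\Big),\end{aligned}$$

and consider the system

$$\dot\varpi=2\cos(\varpi/2),\qquad\dot K=w,\qquad\dot x=w(\sin z_2-x),\qquad \varpi(0)=K(0)=x(0)=0.\tag{3.1}$$

Informally, the curve $z$ searches for integer zeros of $Q$ with $z_1$ near $K$, and each success advances $K$ and pulls $x$ towards $f(j,z_1)$.

We have $\varpi=\pi-4\arctan e^{-t}$, so $|\varpi-\pi|\le4e^{-t}$. Since $0<w\le e^{2(d+1)t+1}$, the solution exists for all $t\ge0$, and $|x|\le1$.

Regard $t$ and $j$ as variables with derivatives $1$ and $0$. Introduce a new variable for each exponential in these formulas, and for the sine and cosine of each trigonometric argument. By the chain rule, (3.1) becomes an autonomous polynomial system over $\mathbb Q$. Every argument of an exponential, sine or cosine vanishes at $t=0$. Hence all initial values are $0$, $1$ or $j$. Let $\eta$ collect the variables other than $x$. Then $\|\eta\|\ge t$.

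In the rest of the proof $j$ is fixed.

**Step 3: $K\to\infty$.** Suppose instead that $K$ increases to a finite limit $K_\infty$. Choose an integer zero $\bar z$ of $Q(j,\cdot)$ with $|\bar z_1-K_\infty|\le\frac12$.

Let $T$ be large and put $t_0=T$. For $l=1,\dots,d$ in turn, choose

$$t_l\in[t_{l-1},\,t_{l-1}+\pi e^{-2lT}]\quad\text{with}\quad z_l(t_l)=\bar z_l .$$

This is possible because the phase $e^{2lt}-1$ increases by at least $2\pi$ on that interval.

For $t\in[t_d,\,t_d+e^{-2(d+1)T}]\subset[T,T+1]$ we have $t-t_l=O(e^{-2(l+1)T})$. Moreover $\dot z_l=O(Te^{2lT})$ on $[T,T+1]$. Hence $z(t)-\bar z=O(Te^{-2T})$, and so $F(t)=O(e^{-2T})$.

For large $T$ it follows that $(e^t-1)F\le1$ and $(K-z_1)^2\le1$ on the short interval. There $w\ge e^{2(d+1)T-1}$. Thus $K(T+1)-K(T)\ge1/e$ for all large $T$, a contradiction.

**Step 4: $x$ follows $f$.** Let $\bar f$ be the piecewise linear interpolant of $f(j,\cdot)$. Its slope tends to zero. Call a time $t$ *active* if $F\le e^{-t/2}$ and $(K-z_1)^2\le\frac32$. At inactive times,

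$$w\le\exp\big(2(d+1)t+2-e^{t/2}\big),\tag{3.2}$$

and this bound is integrable on $[0,\infty)$.

At a large active time, let $\bar z$ be an integer vector nearest to $z$. Then

$$|z_l-\bar z_l|\le\tfrac12|\sin\pi z_l|\le\tfrac12(e^{-t/4}+4te^{-t})\le e^{-t/4}.$$

Since $|z_l|\le t$ and $|Q(j,z)|\le e^{-t/4}$, the integer $Q(j,\bar z)$ is $O(t^{\deg Q}e^{-t/4})$ and therefore zero. So $(j,\bar z_1,\bar z_2)\in\mathcal W$, and $|\bar z_1-K|\le2$. By Step 3, $\sin z_2-\bar f(K)\to0$ along active times.

The error $\Delta=x-\bar f(K)$ satisfies, almost everywhere,

$$\dot\Delta=-w\Delta+wH,\qquad H=\sin z_2-\bar f(K)-\bar f'(K).$$

Here $|H|\le3$, and $H\to0$ along active times. Using the integrating factor $e^K$, we get for $t\ge T$

$$|\Delta(t)|\le2e^{K(T)-K(t)}+\sup_{t'\ge T\ \text{active}}|H(t')|+3\int_{t'\ge T\ \text{inactive}}w\,dt' .$$

Let $t\to\infty$ and then $T\to\infty$. By (3.2), $\Delta\to0$. Since $K$ increases continuously to infinity, the lemma follows from Step 1. ∎

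We next compactify this equation, as in [3], and make it quadratic, as in [19]. Put $\psi(x)=2x/(1+x^2)$. This is a homeomorphism of $[-1,1]$, and both it and its inverse are computable.

**Lemma 3.2.** *There are $N,B,\varrho$ and a computable sequence of rational initial points of admissible curves with the following property. If $\varphi_j$ is total, then the $j$-th curve converges if and only if $\varphi_j$ does, and in that case $\lim u_2=\psi(\lim\varphi_j)$.*

*Proof.* For a vector or scalar $z$, put

$$\rho(z)=\frac2{1+\|z\|^2},\qquad\Sigma(z)=(\rho z;\,1-\rho).$$

The map $\Sigma$ is inverse stereographic projection, so $\|\Sigma\|=1$. For a solution from Lemma 3.1, let

$$v=(1;\,\Sigma(x);\,\Sigma(\eta)).$$

Then $v(0)$ is rational, $\|v\|^2=3$ and $v_2=\psi(x)$. Since $\|\eta\|\to\infty$, the part $\Sigma(\eta)$ converges. So $v$ converges if and only if $x$ does.

We have

$$\frac d{dt}(\rho z)=\rho\dot z-\big((\rho z)^T\dot z\big)\rho z,\qquad\frac d{dt}(1-\rho)=\rho\,(\rho z)^T\dot z .$$

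Let $k$ be the degree of the system in Lemma 3.1, and put $\chi=(\rho(x)\rho(\eta))^k$. Then $\chi\dot x$ and $\chi\dot\eta$ are polynomials in $v$ over $\mathbb Q$. By the displayed formulas, so is $\chi\dot v$.

Since $0<\chi\le4^k$, the new time $\int_0^t dt'/\chi$ runs through $[0,\infty)$. In this time $v$ solves a polynomial equation over $\mathbb Q$ that does not depend on $j$. Let its degree be at most $h+1$, with $h\ge1$.

Put $u=v^{\otimes h}$. The entries of $\dot u$ are polynomials in $v$ of degree at most $2h$. Because $v_1=1$, every monomial of such a degree is an entry of $u\otimes u$. This gives (2.5) with a rational $B$ and $\varrho=3^h$. Finally, $v$ is the initial subvector of $u$, and in particular $u_2=v_2$. ∎

We can now state the main result.

**Theorem 3.3.** *Let $\sigma\in\{0,1\}$ and $\tau>0$. There are a feasible pair $(P),(D)$ with rational data, a rational $\kappa>0$ and a computable sequence of rational starts with the following properties. Along the trajectory of (1.2) from each of these starts, $\delta(X,S;e^{-\sigma t})\le\tau$, the curve $X(t)$ is bounded, and its accumulation points are optimal. Moreover:*

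*(i) A number $\xi\in[1-\kappa,1+\kappa]$ is the $(1,1)$ entry of $\lim X(t)$ for one of these starts if and only if $\xi$ is limit computable. In particular, from one of these starts $X(t)$ converges to an uncomputable optimal solution.*

*(ii) The set of rational starts for which $X(t)$ converges is $\Pi^0_3$-complete. Hardness holds already for the starts in the sequence.*

*(iii) No algorithm computes $\lim X_{11}(t)$ to within $\kappa/3$ for all those starts in the sequence for which $X(t)$ converges.*

*For $\sigma=0$ we have $C=0$, and $(D)$ is strictly feasible. For $\sigma=1$ the starts are strictly feasible, the problem has a strictly complementary solution, and $S(t)$ converges along these trajectories whenever $X(t)$ does.*

*Proof.* Apply Lemma 2.6 to the curves of Lemma 3.2, and put $\kappa=a^2$. This gives all claims except (i)–(iii). It also shows that, for total $\varphi_j$, the $j$-th curve $X(t)$ converges if and only if $\varphi_j$ does, and then

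$$\lim X_{11}(t)=1+\kappa\,\psi(\lim\varphi_j).\tag{3.3}$$

(i) Necessity is Lemma 2.2(a). If $\xi$ is limit computable, then so is $\psi^{-1}((\xi-1)/\kappa)$. This number is therefore the limit of some total $\varphi_j$, and (3.3) applies.

(ii) The set is $\Pi^0_3$ by Lemma 2.2(a). For hardness, consider a condition $\forall i\,\exists k\,\forall l\ \mathcal R(x,i,k,l)$. Given $x$, we generate a sequence as follows.

Keep a guess $k_i$, initially zero, for each $i\in\mathbb N$, and visit every $i$ infinitely often. Suppose that $i$ is visited at stage $T$. If $\mathcal R(x,i,k_i,l)$ fails for some $l\le T$, increase $k_i$ by one and output $1/(i+1)$. In either case, finish the stage by outputting $0$.

The value $1/(i+1)$ occurs finitely often exactly when $\exists k\,\forall l\ \mathcal R(x,i,k,l)$. Hence the sequence converges exactly when $x$ satisfies the condition. An index $j$ for the sequence can be computed from $x$, which gives the reduction.

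(iii) Given a Turing machine, take the sequence whose $k$-th term is $1$ if the machine halts within $k$ steps, and $0$ otherwise. The corresponding $X(t)$ converges. By (3.3), $\lim X_{11}$ is $1+\kappa$ if the machine halts and $1$ if it does not. An algorithm as in (iii) would thus decide the halting problem. ∎

By Lemma 2.2(c), the theorem fails for $\tau=0$ and for LO. By Lemma 2.2(b), the problem for $\sigma=0$ cannot be chosen strictly feasible on both sides.

It remains to pass from the flow to full steps.

**Theorem 3.4.** *Consider the problem constructed for Theorem 3.3 with $\sigma=0$, and let $c>0$ be rational and sufficiently small. For each $j$ there is a start with computable real entries, computable uniformly in $j$, with the following properties. The full steps (1.1) with $\theta_k=c/k$, $k\ge1$, taken without centering, give positive definite iterates with $\delta(X^k,S^k;1)\le\tau$ and residuals tending to zero. The sequence $X^k$ converges if and only if the $j$-th curve $X(t)$ does, and the limits agree.*

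*Proof.* We omit $y$, which is determined by $S$. Let

$$\mathcal Z=(\hat X(\bar\omega)+L)\times L^\perp,$$

and let $T_\nu$ be the linear map $(\hat X,\hat S)\mapsto(X,S)$ of (2.2) at $t=-\log\nu$. Let $G(Z)$ be the direction (1.1) for $\theta=1$ at the pair $Z$.

The subspaces $L$ and $L^\perp$ are the sums of their $+$, $0$ and $-$ parts. Hence the congruences in (2.2) preserve both of them. They also fix $\hat X_+(\bar\omega)$ and preserve the last equation of (1.1). Therefore $G(T_\nu Z)=T_\nu G(Z)$.

Put $\nu_1=1$ and $\nu_{k+1}=(1-\theta_k)\nu_k$, so that $\nu_k\to0$. For a start $W_1\in\mathcal Z$, the iterates are $T_{\nu_k}W_k$, where

$$W_{k+1}=\Phi_{\theta_k}(W_k),\qquad\Phi_\theta(W)=T_{1-\theta}^{-1}\big(W+\theta G(W)\big)\in\mathcal Z .$$

Write the $j$-th trajectory at time $t_k=-\log\nu_k$ as $T_{\nu_k}Z_k$. By (2.7) and Lemma 2.6(a), all the $Z_k$, for all $j$, lie in one compact set of positive definite pairs in $\mathcal Z$ on which $\delta\le\tau/2$. Fix a compact neighborhood of this set in $\mathcal Z$, consisting of positive definite pairs with $\delta\le\tau$.

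The map $\Phi_\theta$ is smooth in $(\theta,W)$, we have $\Phi_0=\mathrm{id}$, and an Euler step has error $O(\theta^2)$. So there is $\Lambda$ such that, for small $\theta$, the derivative of $\Phi_\theta-\mathrm{id}$ has norm at most $\Lambda\theta$ on the neighborhood, and, for small $c$,

$$\|\Phi_{\theta_k}(Z_k)-Z_{k+1}\|\le\Lambda\theta_k^2 .$$

Take $c$ so small that also $\Lambda c\le\frac14$ and the balls $\mathcal B_k=\{W\in\mathcal Z:\|W-Z_k\|\le c/k\}$ lie in the neighborhood.

For $Y\in\mathcal B_{k+1}$, the map $W\mapsto W-\Phi_{\theta_k}(W)+Y$ has Lipschitz constant at most $1/(4k)$ on $\mathcal B_k$. It maps $\mathcal B_k$ into itself, since

$$\frac{2\Lambda c^2}{k^2}+\frac c{k+1}\le\frac ck .$$

So $Y$ has a unique preimage under $\Phi_{\theta_k}$ in $\mathcal B_k$, and this preimage is computable from $Y$. Taking preimages multiplies distances by at most

$$\Big(1-\frac1{4k}\Big)^{-1}\le\sqrt{\frac{k+1}k}.$$

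Start from $W_l^{(l)}=Z_l$ and take successive preimages $W_k^{(l)}\in\mathcal B_k$ for $k<l$. For $l'>l\ge k$ we obtain

$$\|W_k^{(l')}-W_k^{(l)}\|\le\sqrt l\cdot\frac cl=\frac c{\sqrt l}.$$

The limits $W_k=\lim_lW_k^{(l)}\in\mathcal B_k$ therefore exist and form an orbit of the iteration. The explicit error bound shows that $W_1$ is computable, uniformly in $j$.

Since $0\prec E\preceq I$, we have $\|X^k-X(t_k)\|\le c/k$. Finally, $t_k\to\infty$, $t_{k+1}-t_k\to0$, and $\dot X$ is bounded because $G(T_\nu Z)=T_\nu G(Z)$. Thus $X^k$ and $X(t)$ have the same accumulation points. ∎

## 4. Concluding Remarks

The equation $\Delta X+P\Delta SP=0$ preserves the eigenvalues of $XS$ to first order. In LO this makes its trajectories semialgebraic. In SDO it leaves enough freedom for universal computation, arbitrarily close to the central path. Consequently, no algorithm decides from rational input whether an off-central NT path converges, even for strictly feasible, strictly complementary problems.

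These results concern the point that is selected, not the difficulty of solving the problem. The residuals of the flow decrease like $e^{-t}$, and each of our problems has rational optimal solutions. We make no claim about the complete algorithm of [9], which starts at an exact center and recenters regularly.

The order $n$ in our construction is very large, and the starts are specially chosen. It would be interesting to know the smallest order at which an uncomputable limit occurs. We also leave open whether such a limit can occur for full steps with a constant $\theta$ and a rational start.
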